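\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\pred}{\mathrm{pred}}

\begin{document}

\title{The Exact $k$-Agent Gap for Monotone Submodular Minimization over Bounded Blocker Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-agent submodular minimization, $k$ agents with submodular costs $f_i$ must share a feasible set: $\min \sum_i f_i(S_i): S_1\uplus\cdots\uplus S_k\in\F$. Santiago and Shepherd called the loss in approximability relative to one agent the \emph{multi-agent gap}, and gave a $k\beta$-approximation for monotone costs when $\F$ has a $\beta$-bounded blocker. For fixed $k$ and $\beta$, we determine how far this factor can be improved on \emph{every} class of upwards closed families with $\beta$-bounded blockers, in the value oracle model.

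If all minimal feasible sets have logarithmic size, the problem can be solved exactly. For any other class there is an integer $1\le b\le\beta$, read off from its matching minors, such that the approximation threshold for randomized polytime algorithms is $b$ for one agent and $kb/2$ for $k\ge 2$ agents. The multi-agent gap is therefore exactly $k/2$ on each such class. The lower bound is unconditional and applies family by family.

The same thresholds hold when a common symmetric submodular term is added to all costs. If that term need not be symmetric, we show that two-agent vertex cover has no polytime approximation within any factor unless $\mathrm{NP}=\mathrm{RP}$. Under this assumption, the $O(k\beta\log n)$ factor stated by Santiago and Shepherd for that setting cannot be achieved in polytime.

\medskip\noindent\textbf{Keywords} submodular minimization $\cdot$ multi-agent gap $\cdot$ oracle lower bounds $\cdot$ clutter minors
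\end{abstract}

\section{Introduction}

Let $V$ be a ground set of $n\ge2$ elements. A set function $f$ on $V$ is \emph{submodular} when $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$ for all $S,T$, and \emph{monotone} when adding elements never lowers its value. Our cost functions are nonnegative, vanish on $\emptyset$, take rational values of polynomial encoding length, and are accessed through value oracles. We write $f(S\mid A)=f(S\cup A)-f(A)$.

Given a family $\F\subseteq 2^V$ and submodular costs $f_1,\dots,f_k$, the \emph{multi-agent (MA)} minimization problem of Goel et al.~\cite{GKTW} is
\begin{equation*}
\mbox{MASO($\F$)}\qquad \min\ \sum_{i=1}^k f_i(S_i):\ S_1\uplus S_2\uplus\cdots\uplus S_k\in\F .
\end{equation*}
The case $k=1$ is the \emph{single-agent (SA)} problem. Santiago and Shepherd~\cite{SS} proposed to compare the two for each family $\F$, and named the ratio of their approximation factors the \emph{MA gap}.

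We take $\F$ to be upwards closed, with $V\in\F$ and $\emptyset\notin\F$. Its \emph{blocker} $\B$ is the collection of minimal sets that meet all members of $\F$. A set is then feasible if and only if it meets every $B\in\B$. The blocker is \emph{$\beta$-bounded} if all its sets have at most $\beta$ elements. We treat $\beta$ as a constant and assume that $\B$ is listed in the input.

For these families and monotone costs there is a $\beta$-approximation for one agent \cite{IN,KY,IJB}. For $k$ agents, Santiago and Shepherd obtain the factors $O(\beta\log n)$ and $k\beta$ \cite[Theorem 2 and Corollary 3]{SS}. Their reductions round a convex relaxation, and they ask whether an SA factor $\alpha$ still yields an MA factor $\alpha k$ when it does not come from that relaxation. These bounds do not identify the gap of a particular class of families, since on a given class both problems may be easier than the relaxation suggests. Our objective is to identify it for all classes at once.

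\subsection{Our contributions}

We call a randomized algorithm a \emph{$\rho$-approximation} if on each instance, with probability at least $1/2$, it returns a feasible solution of cost at most $\rho\cdot\OPT$. Set $\gamma_k=\max\{1,k/2\}$.

Our results are expressed through one kind of substructure. For disjoint $C,U\subseteq V$, the family $\{S\subseteq U: C\cup S\in\F\}$ on the ground set $U$ is a \emph{minor} of $\F$. It is a \emph{matching minor of width $b$ and size $t$} if $U$ splits into \emph{blocks} $Q_1,\dots,Q_t$ of $b$ elements each so that, for all $S\subseteq U$,
\[
C\cup S\in\F\iff S\cap Q_j\neq\emptyset\ \mbox{ for every } j\in[t].
\]
Let $\nu_b(\F)$ be the largest size of a matching minor of width $b$. Our lower bound holds for any one family, even if the algorithm is designed for that family and has unlimited computing time.

\begin{theorem}\label{thm:lower}
For all integers $b,k\ge1$ and every $\epsilon\in(0,1)$ there is $c>0$ with the following property. For every upwards closed family $\F$, any $(1-\epsilon)b\gamma_k$-approximation for monotone MASO($\F$) with $k$ agents makes at least $c\,2^{c\,\nu_b(\F)}-1$ value queries in the worst case.
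\end{theorem}

For bounded blockers, matching minors turn out to be the only source of hardness.

\begin{theorem}\label{thm:upper}
Fix integers $1\le b\le\beta$ and $\epsilon>0$. Given an upwards closed family $\F$ with a $\beta$-bounded blocker and an integer $t\ge\nu_{b+1}(\F)$, monotone MASO($\F$) has a $(1+\epsilon)b\gamma_k$-approximation running in time $2^{O(t)}\poly(n,k)$.
\end{theorem}

Thus for fixed $k,\beta$ and a fixed factor strictly between $b\gamma_k$ and $(b+1)\gamma_k$, the number of queries needed on $\F$ is $2^{\Theta(\nu_{b+1}(\F))}$, up to a polynomial factor.

Now let $\C$ be any class of upwards closed families with $\beta$-bounded blockers. We do not require it to be closed under any operation. Let $\rho_k(\C)$ be the infimum of the constants $\rho$ for which the monotone $k$-agent problem has a polytime $\rho$-approximation on $\C$. Let $b(\C)$ be the least integer $b\ge0$ such that $\nu_{b+1}(\F)=O(\log n)$ for $\F\in\C$. We will see that $b(\C)\le\beta$, and that $b(\C)=0$ exactly when all minimal feasible sets have size $O(\log n)$.

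\begin{theorem}\label{thm:gap}
Fix $\beta$ and $k\ge2$, and let $\C$ be any class of upwards closed families with $\beta$-bounded blockers. If $b(\C)=0$, then monotone MASO on $\C$ is exactly solvable in polytime. Otherwise
\[
\rho_1(\C)=b(\C)\qquad\mbox{and}\qquad \rho_k(\C)=\frac k2\, b(\C).
\]
\end{theorem}

So apart from the classes that yield to enumeration, the MA gap is always exactly $k/2$. In particular the second agent never changes the threshold, while every further agent does. Moreover, if $\C$ has a polytime SA approximation with a constant factor $\alpha$, obtained by any method, then $b(\C)\le\lfloor\alpha\rfloor$. Theorem~\ref{thm:upper} then gives the factor $(1+\epsilon)\lfloor\alpha\rfloor k/2$ for $k\ge2$ agents. For bounded blocker families this removes the convex relaxation from the hypothesis of the $\alpha k$ bound of \cite{SS}.

We finish with the nonmonotone objectives considered in \cite[Section 2.4]{SS}. These have the form $f_i=g_i+h$, where each $g_i$ is monotone submodular, $h$ is submodular, and we have an oracle for each term. Corollary 2 of \cite{SS} states an $O(k\beta\log n)$-approximation for them. Part (ii) below shows that this cannot be achieved in polytime unless $\mathrm{NP}=\mathrm{RP}$, and part (iii) gives a condition under which it can.

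\begin{theorem}\label{thm:nonmon}
Consider MASO($\F$) with objectives $f_i=g_i+h$ and $\F$ upwards closed.
\begin{enumerate}
\item[(i)] If $h$ is required to be symmetric, Theorems~\ref{thm:lower}--\ref{thm:gap} remain true.
\item[(ii)] For general $h$ it is NP-hard to decide whether $\OPT=0$. This holds when $k=2$, the $g_i$ are modular, $h$ is a directed cut function, and $\F$ consists of the vertex covers of a perfect matching.
\item[(iii)] For general $h$ there is a polytime $k(1+\ln n)$-approximation if $\F$ has a $\beta$-bounded blocker and both $\beta$ and $\nu_2(\F)$ are bounded by constants.
\end{enumerate}
\end{theorem}

For classes with bounded blockers that are closed under minors and isomorphism, parts (ii) and (iii) form a dichotomy. Either $\nu_2$ is bounded on the class, or the class contains the vertex cover families of all perfect matchings.

\subsection{Some examples}

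\begin{example}[All bounded blocker families]
If $\B$ consists of $n/\beta$ disjoint sets of size $\beta$, then $\nu_\beta=n/\beta$. Hence for $k\ge2$ the factor $k\beta$ of \cite{SS} can be lowered to $k\beta/2+\epsilon$, and reaching $k\beta/2-\epsilon$ takes $2^{\Omega(n)}$ queries.
\end{example}

\begin{example}[Vertex covers]
Here $\nu_2$ is the size of a largest induced matching. On a graph class where this is not $O(\log n)$, the threshold is $2$ for one agent and $k$ for $k\ge2$ agents. On every other graph class, the problems with one and two agents have a polytime approximation scheme. This includes almost all graphs, since a uniformly random graph has independence number $O(\log n)$ with high probability. On such graphs the convex relaxation has integrality gap $2-o(1)$, already for $f(S)=|S|$.
\end{example}

\subsection{Related work}

{\bf Single-agent problems.} The factor $\beta$ appears in \cite{IN,KY,IJB}. Goel et al.~\cite{GKTW} and Iwata and Nagano~\cite{IN} proved that the factor $2$ is optimal for submodular vertex cover in the oracle model. Our hard instances use truncated counting functions with a hidden random set, as in \cite{GKTW} and in Svitkina and Fleischer~\cite{SF}.

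\medskip\noindent
{\bf Multi-agent problems.} Most earlier work concerns $\F=\{V\}$. For monotone costs, Svitkina and Tardos~\cite{ST} gave a $(1+\ln n)$-approximation. The result closest to ours is due to Mizutani~\cite{Miz}, who obtained the factor $k/2$ for this family, together with a matching integrality gap and matching hardness under the Unique Games Conjecture. That work builds on Lov\'asz's rounding for covers of $k$-partite hypergraphs~\cite{Lov75} and on the tight examples of Aharoni, Holzman and Krivelevich~\cite{AHK}. We use the same two sources for the constant $k/2$. Links between relaxation gaps and oracle lower bounds for allocation problems appear in \cite{EVW,ENN}. The objectives $g_i+h$ were studied for $\F=\{V\}$ by Chekuri and Ene~\cite{CE} for symmetric $h$, and by Ene and Vondr\'ak~\cite{EV} for general $h$. The latter also show that arbitrary nonmonotone costs are inapproximable with three agents.

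\medskip\noindent
{\bf Matching minors and learning.} Graphs with no large induced matching have few minimal vertex covers~\cite{BY}. Yolov~\cite{Yol} extended this to clutters: if $\beta$ and $\nu_2(\F)$ are constants, then $\F$ has polynomially many minimal members. Such enumeration is not available for Theorem~\ref{thm:upper}, because a family with $\nu_3=0$ may have exponentially many minimal members. We instead predict where the optimal solution meets each set of the blocker. The prediction rule adapts the method of counting shattered sets that Alon, Hanneke, Holzman and Moran~\cite{AHHM} used for partial concept classes; see \cite{GMRT} for a version with several labels.

\section{A lower bound for every family}

In this section we prove Theorem~\ref{thm:lower}. We place a hypergraph covering instance inside a matching minor, in such a way that its integrality gap is multiplied by the width of the minor.

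\begin{lemma}\label{lem:hide}
Let $(W,E)$ be a hypergraph with $E\ne\emptyset$ and a partition $W=W_1\uplus\cdots\uplus W_k$ such that $|e\cap W_i|\le1$ for all $e\in E$ and $i\in[k]$. Let $x\in\R_+^W$ satisfy $x(e)\ge1$ for all $e\in E$, and let $\tau$ be the minimum size of a vertex cover. Let $\xi>0$ and $T=\lfloor\nu_b(\F)/(k|E|)\rfloor$. If
\[
\rho<\frac{\tau}{x(W)/b+\xi|W|},
\]
then any $\rho$-approximation for monotone MASO($\F$) with $k$ agents makes at least $e^{2\xi^2T}/(2|W|)-1$ queries.
\end{lemma}

\begin{proof}
We may assume $T\ge1$. Take a matching minor of width $b$ with exactly $kT|E|$ blocks, moving any surplus blocks into $C$. Assign $kT$ blocks to each edge. For $w\in W$ let $D_w$ be the union of the blocks assigned to edges containing $w$. For each $i$, the sets $D_w$ with $w\in W_i$ are pairwise disjoint. Let $U_i=C\cup\bigcup_{w\in W_i}D_w$.

{\sc The reference instance.} Define
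\[
f_i(S)=\sum_{w\in W_i}\phi_w(S\cap D_w)+T|W|\cdot|S\setminus U_i|,\qquad \phi_w(X)=\min\{T,|X|\}.
\]
We claim that every feasible solution costs at least $\tau T$. This is clear if $S_i\not\subseteq U_i$ for some $i$. Otherwise the solution uses only $C$ and the blocks, and so it meets every block. Fix an edge $e$. Some agent $i$ meets at least $T$ of its $kT$ blocks. Since $S_i\subseteq U_i$, the edge $e$ has a vertex $w\in W_i$, and $|S_i\cap D_w|\ge T$. Hence the vertices whose term equals $T$ form a vertex cover, which proves the claim.

{\sc The planted instance.} Independently for each block, say one assigned to $e$, pick a vertex $w\in e$ with probability $x_w/x(e)$, and put a uniformly random element of the block into a set $Z_w$. Any given element of $D_w$ lands in $Z_w$ with probability at most $x_w/b$. Let $a_w=(x_w/b+\xi)T$, and obtain $f_i'$ from $f_i$ by replacing $\phi_w$ with
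\[
\phi'_w(X)=\min\bigl\{T,\ |X\setminus Z_w|+\min\{|X\cap Z_w|,a_w\}\bigr\}.
\]
Sums and truncations preserve monotone submodularity, so both instances are valid. Give $\bigcup_{w\in W_i}Z_w$ to agent $i$, and give $C$ to agent $1$ as well. This solution is feasible, and its planted cost is at most $\sum_w a_w=(x(W)/b+\xi|W|)T$.

{\sc Comparing the two.} Fix $w$ and $X\subseteq D_w$, and fix a subset $X'\subseteq X$ of size $\phi_w(X)$. If $|X'\cap Z_w|\le a_w$, then
\[
\phi_w(X)\ge\phi'_w(X)\ge\phi'_w(X')=|X'|=\phi_w(X).
\]
The quantity $|X'\cap Z_w|$ is a sum of at most $T$ independent $0$--$1$ variables, one for each block meeting $X'$, and its mean is at most $x_wT/b$. By Hoeffding's inequality, $\phi'_w(X)\neq\phi_w(X)$ with probability at most $e^{-2\xi^2T}$.

Now take an algorithm with at most $q$ queries, fix its random bits, and run it on the reference instance. Its queries and the cost of its output involve at most $(q+1)|W|$ terms $\phi_w(X)$. If planting changes none of these, the algorithm has the same output on the planted instance. That output is infeasible or has planted cost at least $\tau T$, so it is not $\rho$-approximate. Averaging over the random bits gives $(q+1)|W|e^{-2\xi^2T}\ge1/2$.
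\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $k=1$ take one vertex, one edge, $x=1$ and $\xi=\epsilon/b$. The ratio in Lemma~\ref{lem:hide} is $b/(1+\epsilon)>(1-\epsilon)b$.

For $k\ge2$ we use a version of the example in \cite{AHK}. Let $m=\lceil 2/\epsilon\rceil$ and $W_i=\{i\}\times[m]$. Each vector $a\in\{0,\dots,m\}^k$ with $\sum_ia_i\ge km/2$ defines an edge $\{(i,a_i):a_i\ge1\}$. Setting $x_{(i,l)}=2l/(km)$ gives $x(e)\ge1$ for every edge and $x(W)=m+1$. Given a vertex cover, let $a_i$ be the largest $l$ such that $(i,l)$ is outside the cover, or $0$ if there is none. Then $\sum_ia_i<km/2$, so the cover has at least $\sum_i(m-a_i)>km/2$ vertices. With $\xi=1/(bkm)$, the ratio in Lemma~\ref{lem:hide} exceeds
\[
\frac{kb}{2}\cdot\frac{m}{m+2}\ge(1-\epsilon)\frac{kb}{2}.
\]
In both cases $|W|$, $|E|$ and $\xi$ depend only on $b,k,\epsilon$, and the query bound follows.
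\end{proof}

\section{A tight multi-agent gap of $k/2$}

In this section we prove Theorems~\ref{thm:upper} and~\ref{thm:gap}. Fix $1\le b\le\beta$. Call a set \emph{small} if it has at most $b$ elements, and \emph{avoidable} if it contains no member of $\B$. The avoidable sets are the complements of the feasible ones.

Suppose that we knew, for each $B\in\B$, a small subset of $B$ that the optimal solution meets. We would then be facing a $b$-bounded blocker. We cannot afford to guess this much. However, given any weights on $\B$, we can guess subsets that are right for most of the weight, with success probability $2^{-O(t)}$. We then design a convex program for which a constant number of such guesses is enough.

\subsection{Loose lists and matching minors}

A list $B_1,\dots,B_d$ of members of $\B$, with repetitions allowed, is \emph{loose} if $P_1\cup\cdots\cup P_d$ is avoidable for all choices of small sets $P_j\subseteq B_j$. The next result plays the role that Yolov's matching theorem \cite[Theorem 3.4]{Yol} plays for width two. Its linear dependence on $d$ is what allows Theorem~\ref{thm:gap} to cover arbitrary classes.

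\begin{lemma}\label{lem:loose}
If there is a loose list of length $d$, then $\nu_{b+1}(\F)\ge2^{-\beta(\beta+1)}d$.
\end{lemma}

\begin{proof}
Consider downwards closed families $\A_j\subseteq2^{B_j}$, $j\in[d]$, such that $\A_j$ contains all small subsets of $B_j$, and $\bigcup_jP_j$ is avoidable whenever $P_j\in\A_j$ for all $j$. They exist because the list is loose. Choose them with $\sum_j|\A_j|$ as large as possible.

As $B_j\notin\A_j$, there is a minimal set $Q_j\subseteq B_j$ outside $\A_j$, and $|Q_j|\ge b+1$. Adding $Q_j$ to $\A_j$ keeps it downwards closed. By maximality, there are sets $P_{j,l}\in\A_l$ for $l\ne j$ whose union with $Q_j$ contains a member of $\B$. At most $\beta$ of them are needed for this. Let $I_j\subseteq[d]\setminus\{j\}$ be the set of their indices.

Give each index $l$ an independent, uniformly random label from $\A_l\cup\{*\}$. There are at most $2^\beta$ options for each label. Call $j$ \emph{good} if its label is $*$ and each $l\in I_j$ has label $P_{j,l}$. This has probability at least $2^{-\beta(\beta+1)}$, so we may fix labels for which the set $G$ of good indices has size at least $2^{-\beta(\beta+1)}d$. Let $J$ be the union of all labels other than $*$. Then:
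\begin{enumerate}
\item[(a)] $J\cup Q_j$ is not avoidable, for each $j\in G$;
\item[(b)] $J\cup\bigcup_{j\in G}X_j$ is avoidable whenever $X_j\subsetneq Q_j$ for all $j\in G$.
\end{enumerate}
Here (b) holds because $X_j\in\A_j$ and good indices contribute nothing to $J$.

The sets $J$ and $Q_j$, $j\in G$, are pairwise disjoint. Indeed, if $v\in Q_j\cap J$, then taking $X_j=Q_j\setminus\{v\}$ in (b) contradicts (a). If $v\in Q_j\cap Q_l$ with $l\ne j$, we also take $X_l=\{v\}$, which is a proper subset of $Q_l$ since $|Q_l|\ge2$.

Finally, move elements from each $Q_j$ into $J$ until $|Q_j|=b+1$. Both (a) and (b) persist. Let $U=\bigcup_{j\in G}Q_j$ and $C=V\setminus(J\cup U)$. For $S\subseteq U$, the set $C\cup S$ is feasible if and only if $J\cup(U\setminus S)$ is avoidable. By (a) and (b), this happens exactly when $S$ meets every $Q_j$ with $j\in G$.
\end{proof}

\subsection{Predicting where a solution meets the blocker}

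For $y\in\R_+^{\B}$ we write $|y|=\sum_By_B$.

\begin{lemma}\label{lem:predict}
Fix $\delta\in(0,1)$ and let $t\ge\max\{1,\nu_{b+1}(\F)\}$ be an integer. Given a nonzero $y\in\R_+^{\B}$, one can sample small sets $P_B\subseteq B$, $B\in\B$, in time $2^{O(t)}\poly(n)$ so that the following holds. For every $O\in\F$, with probability at least $2^{-O(t)}$,
\begin{equation}\label{eq:predict}
\sum_{B:\,P_B\cap O=\emptyset}y_B\le\delta|y|.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:loose}, no loose list is longer than $d=2^{\beta(\beta+1)}t$. Let $s=\kappa d$, where $\kappa$ is a constant positive integer with $2^\beta\ln(e\kappa)\le\delta\kappa/2$.

{\sc A prediction rule.} Consider any list $B_1,\dots,B_s$ from $\B$. For $j\in[s+1]$ and $J\subseteq V$, let $N_j(J)$ count the index sets $X\subseteq\{j,\dots,s\}$ such that $J\cup\bigcup_{l\in X}P_l$ is avoidable for all choices of small $P_l\subseteq B_l$. This number does not increase when $j$ or $J$ grows. It is at least $1$ if $J$ is avoidable, since $X=\emptyset$ is counted. Every counted $X$ indexes a loose list, so
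\[
N_1(\emptyset)\le\sum_{i\le d}\binom si\le(e\kappa)^d.
\]
For $j\in[s]$ and $B\in\B$, let $\pred_j(J,B)$ be the small set $P\subseteq B$ that minimizes $N_{j+1}(J\cup P)$, with ties broken by a fixed order. This rule depends on the list only through $B_{j+1},\dots,B_s$. We claim that
\begin{equation}\label{eq:shrink}
N_{j+1}\bigl(J\cup\pred_j(J,B_j)\bigr)\le(1-2^{-\beta})\,N_j(J).
\end{equation}
Let $q$ be the number of small subsets $P$ of $B_j$, including the empty one, so $2\le q\le2^\beta$. Say that $n_1$ sets $X$ are counted by $N_{j+1}(J\cup P)$ for some but not all of these $P$, and $n_2$ sets are counted for all of them. Sets of either kind are counted by $N_j(J)$. For the second kind, $X\cup\{j\}$ is counted too. Hence
\[
\sum_PN_{j+1}(J\cup P)\le(q-1)n_1+qn_2\le(q-1)(n_1+2n_2)\le(q-1)N_j(J),
\]
and (\ref{eq:shrink}) follows by averaging.

{\sc Counting mistakes.} Fix $O\in\F$ and let $J_j=(B_1\cup\cdots\cup B_{j-1})\setminus O$. These sets are avoidable, so $N_j(J_j)$ is a nonincreasing sequence of positive integers. Call $j$ a \emph{mistake} if $\pred_j(J_j,B_j)$ misses $O$. In that case $J_{j+1}\supseteq J_j\cup\pred_j(J_j,B_j)$, and by (\ref{eq:shrink}) the sequence shrinks by the factor $1-2^{-\beta}$. So there are at most $2^\beta d\ln(e\kappa)\le\delta s/2$ mistakes.

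{\sc Sampling.} Draw $B_1,\dots,B_s$ independently from the distribution $y/|y|$. Draw $j\in[s]$ uniformly, and then a uniformly random subset $J$ of $B_1\cup\cdots\cup B_{j-1}$. Output $P_B=\pred_j(J,B)$ for all $B\in\B$. Exhaustive search computes these sets in time $2^{(\beta+1)s}\poly(n)$.

Given $j$, the map $\pred_j(J_j,\cdot)$ is independent of $B_j$. Hence the expected fraction of the weight $y$ on which this map misses $O$ equals the probability that $j$ is a mistake, which is at most $\delta/2$. By Markov's inequality the fraction is at most $\delta$ with probability at least $1/2$. Conditioned on any list and any $j$, we have $J=J_j$ with probability at least $2^{-\beta s}$. Thus (\ref{eq:predict}) holds with probability at least $2^{-\beta s-1}$.
\end{proof}

\subsection{A formulation that needs few guesses}

The Lov\'asz extension of $f$ is $f^L(u)=\int_0^\infty f(\{v:u(v)\ge\theta\})\,d\theta$ for $u\in\R_+^V$. It is convex and monotone when $f$ is submodular and monotone \cite{Lov83}. For $z=(z_1,\dots,z_k)$ with $z_i\in[0,1]^V$, put $\bar z=\sum_iz_i$ and $F(z)=\sum_if_i^L(z_i)$.

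Fix a constant integer $m\ge4$, and let $\delta=1/m$, $r=2m+1$ and $\sigma=(1-2\delta)/b$. We round with the correlated thresholds of Lov\'asz~\cite{Lov75}, in the following form. The proof is in Appendix~\ref{app:thresholds}.

\begin{lemma}\label{lem:thresholds}
There are explicit positive vectors $\theta^1,\dots,\theta^r\in\R^k$, each with coordinate sum $\sigma$, such that for every $z$ some $j\in[r]$ satisfies
\[
\sum_{i=1}^kf_i(\{v:z_i(v)\ge\theta_i^j\})\le\frac{(1+\delta)\gamma_k}{\sigma}F(z).
\]
\end{lemma}

We perturb $F$ by a small charge on the part of $z$ that lies above the thresholds:
\[
\Psi_j(z)=\sum_{i=1}^kf_i^L\bigl((z_i-\theta_i^j)^+\bigr),\qquad\Phi(z)=F(z)+\frac\delta r\sum_{j=1}^r\Psi_j(z).
\]
Here the subtraction and the positive part act on each coordinate. Every $\Psi_j$ is convex, and $F\le\Phi\le(1+\delta)F$.

The algorithm starts with the cube $K=([0,1]^V)^k$ and performs up to $R=2\beta r/\delta^3$ rounds. Each round has three steps.

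\medskip
{\sc Round.} Find a minimizer $z$ of $\Phi$ over $K$. Choose $j$ as in Lemma~\ref{lem:thresholds} and let $A_i=\{v:z_i(v)\ge\theta^j_i\}$.

\smallskip
{\sc Repair.} For $y\in\R^{\B}$ let $\ell_y(v)=\sum_{B\ni v}y_B$. Find an optimal solution $y$ of
\begin{equation}\label{eq:dual}
\max\ |y|:\quad y\ge0,\quad \ell_y(S)\le f_i(S\mid A_i)\ \mbox{ for all } i\in[k],\ S\subseteq V.
\end{equation}
By submodularity, the sets $S$ whose constraint is tight for agent $i$ are closed under union. Let $T_i$ be the largest one. Record the solution $(A_i\cup T_i)_{i\in[k]}$, keeping each element with just one of its owners.

\smallskip
{\sc Guess.} If $y=0$, stop. Otherwise sample sets $P_B$ by Lemma~\ref{lem:predict}, and restrict $K$ to the points $z'$ satisfying
\begin{equation}\label{eq:cut}
\sum_{B\in\B}y_B\,\bar z'(P_B)\ge(1-\delta)|y|.
\end{equation}
Stop if $K$ becomes empty.

\medskip
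The output is the cheapest recorded solution. The first two steps take polytime (see Appendix~\ref{app:solve}). The repair step is the primal-dual argument of \cite{IN}, applied to several agents.

\begin{lemma}\label{lem:repair}
Each recorded solution is feasible and costs at most $\sum_if_i(A_i)+k\beta|y|$.
\end{lemma}

\begin{proof}
For any $B\in\B$ the variable $y_B$ cannot be increased. Hence $B$ meets a tight set, and so it meets some $T_i$. Moreover $f_i(T_i\mid A_i)=\ell_y(T_i)\le\beta|y|$ for each $i$. Dropping repeated elements does not increase the cost.
\end{proof}

The next result is the reason for the perturbation. It shows that after an expensive repair, the new inequality forces the minimum of $\Phi$ up.

\begin{lemma}\label{lem:progress}
Consider one round, and let $K$ be the polytope at its start. Every $z'\in K$ that satisfies (\ref{eq:cut}) has $\Phi(z')\ge\Phi(z)+\delta^2|y|/r$.
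\end{lemma}

\begin{proof}
Write $\theta=\theta^j$ and $\ell=\ell_y$. Taking $S=A_i$ in (\ref{eq:dual}) shows that $\ell$ vanishes on each $A_i$. If $X\subseteq A_i$ and $Y\subseteq V\setminus A_i$, then
\[
f_i(X\cup Y)\ge f_i(X)+f_i(Y\mid A_i)\ge f_i(X)+\ell(Y).
\]
Let $a,c\in\R_+^V$ be supported on $A_i$ and on $V\setminus A_i$ respectively. Integrating the last inequality over the level sets of $a+c$ gives
\begin{equation}\label{eq:split}
f_i^L(a+c)\ge f_i^L(a)+\ell\cdot c .
\end{equation}

Let $z^\lambda=(1-\lambda)z+\lambda z'$, with $\lambda\in(0,1)$ so small that $z_i^\lambda(v)<\theta_i$ for all $i$ and all $v\notin A_i$. Put
\[
u_i=(z_i-\theta_i)^+,\qquad u_i'=(z_i'-\theta_i)^+,\qquad u_i^\lambda=(z_i^\lambda-\theta_i)^+ .
\]
Let $c_i$ agree with $u_i'$ outside $A_i$ and be zero on $A_i$. Then $(1-\lambda)u_i+\lambda u_i'\ge u_i^\lambda+\lambda c_i$. On $A_i$ this is convexity of the positive part, and outside $A_i$ it holds because $u_i=u_i^\lambda=0$. Convexity and monotonicity of $f_i^L$, together with (\ref{eq:split}) and $\ell\cdot c_i=\ell\cdot u_i'$, now give
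\[
(1-\lambda)f_i^L(u_i)+\lambda f_i^L(u_i')\ge f_i^L(u_i^\lambda)+\lambda\,\ell\cdot u_i' .
\]
Next, $\sum_iu_i'(v)\ge\max\{0,\bar z'(v)-\sigma\}$ for every $v$. Using (\ref{eq:cut}) and $|P_B|\le b$ we obtain
\[
\sum_i\ell\cdot u_i'=\sum_By_B\sum_{v\in B}\sum_iu_i'(v)\ge\sum_By_B\bigl(\bar z'(P_B)-b\sigma\bigr)\ge(1-\delta-b\sigma)|y|=\delta|y|.
\]
Hence $(1-\lambda)\Psi_j(z)+\lambda\Psi_j(z')\ge\Psi_j(z^\lambda)+\lambda\delta|y|$. The remaining terms of $\Phi$ are convex, and $z^\lambda\in K$, so
\[
(1-\lambda)\Phi(z)+\lambda\Phi(z')\ge\Phi(z^\lambda)+\lambda\delta^2|y|/r\ge\Phi(z)+\lambda\delta^2|y|/r.
\]
Rearranging and dividing by $\lambda$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $t\ge1$. Let $z^*$ be the incidence vector of an optimal solution, and let $O\in\F$ be the union of its parts. If (\ref{eq:predict}) holds, then $z^*$ satisfies (\ref{eq:cut}). In each round this has probability at least $2^{-O(t)}$, whatever happened before. Since $R$ is a constant, $z^*$ stays in $K$ throughout with probability at least $2^{-O(t)}$. Assume that it does.

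Then $F(z)\le\Phi(z)\le\Phi(z^*)\le(1+\delta)\OPT$ in every round. We claim that some round has $|y|\le\delta\,\OPT/\beta$. This is clear if the algorithm stops with $y=0$. Otherwise all $R$ rounds are completed. Apply Lemma~\ref{lem:progress} to each of them, taking for $z'$ the minimizer of the next round, or $z^*$ after the last round. Summing, we find that the $R$ values of $|y|$ add up to at most $(1+\delta)r\,\OPT/\delta^2$. The claim follows from the choice of $R$.

By Lemmas~\ref{lem:thresholds} and~\ref{lem:repair}, and since $k\le2\gamma_k$, the solution recorded in that round costs at most
\[
\frac{(1+\delta)^2\gamma_k}{\sigma}\OPT+k\delta\,\OPT\le\Bigl(\frac{(1+\delta)^2}{1-2\delta}+2\delta\Bigr)b\gamma_k\,\OPT .
\]
This is at most $(1+\epsilon)b\gamma_k\OPT$ when $m$ is large enough in terms of $\epsilon$. Taking the best of $2^{O(t)}$ independent runs raises the success probability to $1/2$.
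\end{proof}

\subsection{The threshold of an arbitrary class}

It remains to combine the two bounds. We first record the two extreme cases of $\nu_b$.

\begin{proposition}\label{prop:extreme}
The number $\nu_1(\F)$ is the largest size of a minimal member of $\F$. If the blocker is $\beta$-bounded, then $\nu_{\beta+1}(\F)=0$.
\end{proposition}

\begin{proof}
A minimal member $U$ gives a matching minor of width one with $C=\emptyset$. Conversely, given such a minor $(C,U)$, every feasible subset of $C\cup U$ contains $U$. For the second statement, take any matching minor with at least one block. The set $C\cup(U\setminus Q_1)$ is infeasible, so it misses some $B\in\B$. Adding any element of $Q_1$ makes it feasible, and hence $Q_1\subseteq B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $b=b(\C)$. Suppose first that $b=0$. By monotonicity and Proposition~\ref{prop:extreme}, some optimal solution has $O(\log n)$ elements. Repeatedly pick a set $B\in\B$ that is not yet met, and branch on an element of $B$ and on its owner. This finds an optimal solution within depth $O(\log n)$, in a tree with $(k\beta)^{O(\log n)}$ nodes.

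Now let $b\ge1$. Since $\nu_{b+1}=O(\log n)$ on $\C$, the algorithm of Theorem~\ref{thm:upper} runs in polytime for every fixed $\epsilon$. On the other hand, $\C$ contains a sequence of families with $\nu_b/\log n\to\infty$. By Theorem~\ref{thm:lower}, the factor $(1-\epsilon)b\gamma_k$ requires superpolynomially many queries on this sequence. So $\rho_k(\C)=b\gamma_k$, and the same argument applies to one agent.
\end{proof}

\section{Nonmonotone objectives}

In this section we prove the three parts of Theorem~\ref{thm:nonmon} in turn.

\subsection{A symmetric common term}

\begin{proof}[Proof of Theorem~\ref{thm:nonmon}(i)]
The lower bounds are the case $h=0$. For the algorithms we combine the monotone closure of \cite{IJB} with the uncrossing of \cite{CE}. The function $\hat f_i(S)=\min_{T\supseteq S}f_i(T)$ is monotone and submodular, is at most $f_i$, and can be evaluated by submodular minimization. Run the monotone algorithm on the $\hat f_i$, and replace each part of its output by a superset attaining the minimum. The union stays feasible, but the new sets $S_i$ may overlap.

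Symmetry and submodularity give $h(S_i\setminus S_j)+h(S_j\setminus S_i)\le h(S_i)+h(S_j)$. So we can remove $S_i\cap S_j$ from one of the two sets without raising its value under $h$, and hence without raising its cost. The union is unchanged. Doing this for every pair gives a feasible solution whose cost under the $f_i$ is at most the cost of the monotone solution under the $\hat f_i$.
\end{proof}

\subsection{No approximation for a general common term}

The argument for \cite[Corollary 2]{SS} replaces $h$ by a symmetric function, using an inequality of \cite{EV} for partitions of $V$. A solution of MASO($\F$), however, only partitions a member of $\F$. The following example shows that the difference matters.

\begin{proof}[Proof of Theorem~\ref{thm:nonmon}(ii)]
We reduce from monotone not-all-equal 3-SAT, which is NP-hard \cite{Sch}. We are given triples of variables, and must color the variables with $\{1,2\}$ so that no triple is monochromatic. We build a directed graph whose nodes come in pairs, and let $\F$ consist of the sets meeting every pair.

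For each variable $x$ create a pair $\{v_x,\bar v_x\}$. For each $x$ and $i\in\{1,2\}$ create a pair $\{s_{x,i},\bar s_{x,i}\}$, with arcs $s_{x,i}\to v_x$ and $\bar s_{x,i}\to\bar v_x$. For each triple $c=(x,y,z)$ create a pair $\{a_c,a_c'\}$, with arcs from $a_c$ to $v_x$ and $\bar v_y$, and from $a'_c$ to $v_z$ and $\bar v_y$. Let $h(S)$ count the arcs leaving $S$, and let $g_i(S)$ count the nodes of the form $s_{x,3-i}$ or $\bar s_{x,3-i}$ in $S$.

Suppose that $(S_1,S_2)$ is feasible and has cost zero. The pair $\{s_{x,i},\bar s_{x,i}\}$ must be met by $S_i$, and no arc leaves $S_i$. So each $S_i$ contains one of $v_x,\bar v_x$, and by disjointness exactly one. Color $x$ by the owner of $v_x$. For a triple $c=(x,y,z)$, if $a_c$ is used then $v_x$ and $\bar v_y$ have the same owner, so $x$ and $y$ have different colors. Otherwise $a_c'$ is used, and $z$ and $y$ have different colors.

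Conversely, take a valid coloring. Give $v_x$ to the agent named by the color of $x$, and $\bar v_x$ to the other agent. Give agent $i$ the node of $\{s_{x,i},\bar s_{x,i}\}$ whose out-neighbor it owns. In each triple, $y$ differs from $x$ or from $z$. So one of $a_c,a_c'$ has both out-neighbors with the same agent, and we give it to that agent. This solution is feasible and has cost zero.
\end{proof}

\subsection{Families without large matching minors of width two}

\begin{proof}[Proof of Theorem~\ref{thm:nonmon}(iii)]
For constant $\beta$ and $\nu_2(\F)$, the family $\F$ has polynomially many minimal members \cite[Theorem 1.5]{Yol}. For constant $\beta$ they can be listed in time polynomial in $n$ and their number \cite{EGM}. Let $(O_1,\dots,O_k)$ be an optimal solution with union $O$. By trying all minimal members, we may assume that we know one, $M$, with $M\subseteq O$.

Call $(A,A')$ a \emph{split} if $A\cap A'=\emptyset$ and $A\cup A'\supseteq M$. For $X\subseteq M$ let
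\[
\tilde f_i(X)=\min\{f_i(A)+h(A'):\ (A,A')\mbox{ is a split and }X\subseteq A\}.
\]
The pairs $(A,V\setminus A')$ arising from splits form a ring family on two copies of $V$, and the objective is submodular on it. Hence $\tilde f_i$ is monotone, submodular and computable in polytime. The splits $(O_i,O\setminus O_i)$ and the subadditivity of $h$ give $\sum_i\tilde f_i(O_i\cap M)\le k\cdot\OPT$. Apply the $(1+\ln n)$-approximation of \cite{ST} to the functions $\tilde f_i-\tilde f_i(\emptyset)$ on the ground set $M$. This yields splits $(A_i,A_i')$ with $M\subseteq\bigcup_iA_i$ and
\[
\sum_i\bigl(f_i(A_i)+h(A_i')\bigr)\le k(1+\ln n)\OPT .
\]

Let $D_i=A_1'\cap\cdots\cap A_i'$. Put $S_1=A_1$, and $S_i=A_i\cap D_{i-1}$ for $i\ge2$. These sets are disjoint. They cover $M$, since $v\in M$ belongs to $S_i$ for the first $i$ with $v\in A_i$. For $i\ge2$ we have $D_i=(A_i\cup D_{i-1})\cap A_i'$, so submodularity and nonnegativity give
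\[
h(S_i)+h(D_i)\le h(S_i)+h(A_i\cup D_{i-1})+h(A_i')\le h(A_i)+h(D_{i-1})+h(A_i').
\]
Summing yields $\sum_ih(S_i)\le\sum_i(h(A_i)+h(A_i'))$. Since also $g_i(S_i)\le g_i(A_i)$, the solution $(S_1,\dots,S_k)$ costs at most $k(1+\ln n)\OPT$.
\end{proof}

\section{Conclusion}

For a fixed number of agents, matching minors determine the threshold of monotone minimization on every class with bounded blockers. Several finer questions remain. Our algorithm is randomized, and we do not know whether it can be derandomized with the same running time. The constants in the exponents of Theorems~\ref{thm:lower} and~\ref{thm:upper} are far apart, and the upper one grows exponentially with $\beta$. Finally, for a general common term $h$, our results leave open the classes that are not closed under minors and have $\nu_2$ unbounded but $O(\log n)$.

\appendix

\section{Correlated thresholds}\label{app:thresholds}

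\begin{proof}[Proof of Lemma~\ref{lem:thresholds}]
For $k=1$ let every $\theta^j$ equal $\sigma$. Monotonicity gives $\sigma f_1(\{v:z_1(v)\ge\sigma\})\le f_1^L(z_1)$, as required.

For $k\ge2$ we first find permutations $\pi_1,\dots,\pi_k$ of $\{0,\dots,2m\}$ with $\sum_i\pi_i(a)=km$ for every $a$. Group the agents into pairs and at most one triple. A pair uses the values $(a,2m-a)$. The triple uses $(a,\,a+m,\,2m-2a)$ when $a\le m$, and $(a,\,a-m-1,\,4m+1-2a)$ when $a>m$.

Let $\Delta=\sigma/(k(m+1))$ and $\theta_i^j=(\pi_i(j-1)+1)\Delta$ for $j\in[r]$. Each vector $\theta^j$ has sum $\sigma$. As $j$ varies, $\theta_i^j$ runs through $\Delta,2\Delta,\dots,r\Delta$. The integrand defining $f_i^L(z_i)$ is nonincreasing, so
\[
\frac1r\sum_{j=1}^r\sum_{i=1}^kf_i(\{v:z_i(v)\ge\theta_i^j\})\le\frac{F(z)}{r\Delta}=\frac{k(m+1)}{(2m+1)\sigma}F(z)\le\frac{(1+\delta)k}{2\sigma}F(z).
\]
Some $j$ is no worse than the average.
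\end{proof}

\section{Solving the programs in polytime}\label{app:solve}

We use two results from \cite{GLS}. Submodular functions can be minimized in polytime. Also, one can optimize a linear function in polytime over a polyhedron that has a polytime separation oracle and is defined by inequalities of polynomial encoding length.

Separating over (\ref{eq:dual}) amounts to minimizing the $k$ submodular functions $f_i(S\mid A_i)-\ell_y(S)$. The set $T_i$ is the largest minimizer of the $i$th function, and is found with $n$ further minimizations. We take $y$ to be an optimal vertex, so that (\ref{eq:cut}) has polynomial encoding length.

For monotone submodular $f$ and $u\ge0$, the value $f^L(u)$ is the maximum of $w\cdot u$ over the nonnegative vectors $w$ of marginal values along orderings of $V$. Sorting $u$ gives a maximizer \cite{Lov83}. It follows that $f^L((u-\theta)^+)$ is the maximum of $\sum_{v\in S}w(v)(u(v)-\theta)$ over these $w$ and all $S\subseteq V$. Hence $\Phi$ is a maximum of affine functions of polynomial encoding length, and one that is active at a given point can be found by sorting. We can therefore separate over the epigraph of $\Phi$, and minimize $\Phi$ over $K$ exactly.

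\end{document}
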